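# A direct proof of necessary optimality conditions for nonsmooth fractional multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chuong and Kim obtained a Karush–Kuhn–Tucker condition, in terms of limiting subdifferentials, for weakly efficient solutions of fractional multiobjective problems in Asplund spaces. The data are locally Lipschitz, the geometric constraint is locally closed, the denominators are positive, the numerators are nonpositive at the solution, and a constraint qualification is imposed. We prove their theorem without using any calculus rule for subdifferentials or normal cones. The smooth variational principle, applied to one explicit function, yields all the multipliers and subgradients at once. A short separable reduction, proved in full, covers spaces without a smooth norm. The sequential normal compactness assumed in the original theorem is not needed.

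**Keywords** Fractional multiobjective programming · Optimality condition · Limiting/Mordukhovich subdifferential · Smooth variational principle · Separable reduction

**Mathematics Subject Classification** 49J52 · 90C29 · 90C32 · 90C46

## 1 Introduction

Multiplier rules for *nonsmooth fractional multiobjective optimization problems* are usually deduced from a subdifferential calculus. The main theorem of Chuong and Kim (2016, Theorem 3.3) is a Karush–Kuhn–Tucker (KKT) condition of this kind for locally Lipschitz data in Asplund spaces. Its proof combines five results of Mordukhovich (2006a): the sum, maximum and quotient rules, an estimate for the normal cone to a constraint system, and the intersection rule. For the last of these, the geometric constraint is assumed to be *sequentially normally compact* (SNC). Bao et al. (2007) treat a more general problem by means of coderivatives.

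There are shorter deductions from the same theory. After clearing denominators as in Dinkelbach (1967), one can quote a general multiplier rule (Mordukhovich 2006b, Sect. 5.1.3), or follow Clarke (1976) and combine Ekeland's principle with the sum and maximum rules. These routes still rest on the fuzzy sum rule or the extremal principle. Each of those requires a penalization argument of its own, followed by a separable reduction (Fabian 1989; Mordukhovich 2006a, Sect. 2.2).

In this work we replace that whole chain by one minimization. Each function in the problem receives its own variable. We then approximately minimize the Euclidean length of the vector formed by the residuals of the problem and the distances between these variables. Weak efficiency keeps this length positive, so it can be differentiated. Its partial derivatives give the multipliers and the subgradients, already separated and normalized. We quote only three classical facts about Banach spaces, listed in Lemma 2.1. No sum rule, exact or fuzzy, and no extremal principle is used.

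The ingredients have clear precedents. Shifting the objective by $\varepsilon$ before applying a variational principle is due to Clarke (1976). Minimizing a Euclidean residual is the method of metric approximations of Mordukhovich (1976). Decoupling the variables is the standard way to prove fuzzy sum rules (see Borwein and Zhu 2005), and Borwein et al. (1998) develop multiplier rules in smooth spaces along such lines. For Asplund spaces, our separable reduction lemma follows from Cúth and Fabian (2015, Theorem 3.1), which rests on a structure theorem for these spaces. We prove it directly, adapting the construction of linear extension operators of Heinrich and Mankiewicz (1982) and Sims and Yost (1989), with a closing-off argument in the spirit of Cúth (2011). Our contribution is this short proof and the merging of the other devices into one step. We claim no priority for the removal of the SNC assumption.

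Section 2 fixes the notation and proves the separable reduction. Section 3 states and proves the optimality condition.

## 2 Preliminaries

All spaces are real Banach spaces. A space is *Asplund* if each of its separable subspaces has a separable dual. We write $t_+:=\max\{t,0\}$, and $\delta_\Omega$ denotes the function equal to $0$ on $\Omega$ and to $\infty$ elsewhere.

Let $\psi:X\to(-\infty,\infty]$ be finite at $x$. The *Fréchet subdifferential* $\widehat\partial\psi(x)$ consists of the $x^*\in X^*$ such that, for every $\eta>0$,

$$\psi(x')\ge\psi(x)+\langle x^*,x'-x\rangle-\eta\|x'-x\|\quad\text{for all }x'\text{ near }x. \tag{2.1}$$

It is unchanged by an equivalent renorming. If $\psi$ is $L$-Lipschitz near $x$, its elements have norm at most $L$.

The *Fréchet normal cone* is $\widehat N(x;\Omega):=\widehat\partial\delta_\Omega(x)$. The *limiting normal cone* $N(\bar x;\Omega)$ consists of the weak\* limits of sequences $x_\nu^*\in\widehat N(x_\nu;\Omega)$ with $\Omega\ni x_\nu\to\bar x$. The *limiting subdifferential* is

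$$\partial\psi(\bar x):=\{x^*\in X^*\mid (x^*,-1)\in N((\bar x,\psi(\bar x));\operatorname{epi}\psi)\}.$$

By (2.1), $x^*\in\widehat\partial\psi(x)$ implies that $(x^*,-1)$ is a Fréchet normal to $\operatorname{epi}\psi$ at $(x,\psi(x))$. Hence, for continuous $\psi$,

$$x_\nu\to\bar x,\quad x_\nu^*\in\widehat\partial\psi(x_\nu),\quad x_\nu^*\xrightarrow{w^*}x^*\quad\Longrightarrow\quad x^*\in\partial\psi(\bar x). \tag{2.2}$$

A norm is called *smooth* if it is Fréchet differentiable away from the origin. Its square is then differentiable everywhere, and the derivative at $y$ has norm $2\|y\|$.

**Lemma 2.1**

(i) (See Deville et al. 1993, Theorem II.3.1) *A space with a separable dual has an equivalent smooth norm.*

(ii) (See Borwein and Preiss 1987, Theorem 2.6) *Let $Z$ have a smooth norm, let $F:Z\to[0,\infty]$ be lower semicontinuous, and let $F(\bar z)<\kappa^2$ with $\kappa>0$. Then there are $z$ with $F(z)<\infty$ and $\xi\in\widehat\partial F(z)$ such that $\|z-\bar z\|\le\kappa$ and $\|\xi\|\le2\kappa$.*

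(iii) (See Hagler and Johnson 1977) *Every bounded sequence in the dual of an Asplund space has a weak\* convergent subsequence.*

The next lemma lets us work in a separable subspace. It is needed only when $X$ has no equivalent smooth norm. Otherwise one may take $V:=X$ and $E$ the identity throughout Sect. 3.

**Lemma 2.2** *Let $X$ be a Banach space, $\bar x\in X$, and $\Psi$ a finite family of functions $X\to(-\infty,\infty]$. There are a closed separable subspace $V\ni\bar x$ and a bounded linear operator $E:V^*\to X^*$ such that*

$$E\big(\widehat\partial(\psi|_V)(v)\big)\subset\widehat\partial\psi(v)\quad\text{whenever }\psi\in\Psi,\ v\in V,\ \psi(v)<\infty. \tag{2.3}$$

*Proof* Fix a metric for the usual topology of $(-\infty,\infty]$. Given a countable set $D\subset X$, call the family of numbers

$$\psi(x_i),\quad\|x_i-d\|,\quad\|x_i+x_j-x_k\|\qquad(\psi\in\Psi,\ d\in D,\ 1\le i,j,k\le s)$$

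the *record* of the tuple $(x_1,\dots,x_s)\in X^s$. Records lie in a countable power of $(-\infty,\infty]$, which is separable and metrizable. So, for each $s$, there are countably many $s$-tuples whose records are dense among those of all $s$-tuples. Let $D'$ be the rational span of $D$ and of the entries of these tuples, for all $s$. It is countable. Put $D_0:=\{\bar x\}$, $D_{\nu+1}:=D_\nu'$, $D_\infty:=\bigcup_\nu D_\nu$ and $V:=\operatorname{cl}D_\infty$.

Consider pairs $\alpha=(G,\eta)$ with $G\subset X$ finite and $\eta>0$, directed by increasing $G$ and decreasing $\eta$. The set $G\cap D_\infty$ lies in some $D_\nu$. Hence there is a map $T_\alpha:G\to D_{\nu+1}$ such that replacing $x,y,z\in G$ by their images moves each of the numbers $\psi(x)$, $\|x-d\|$, $\|x+y-z\|$ by less than $\eta$, for all $\psi\in\Psi$ and $d\in G\cap D_\infty$. Set $T_\alpha:=0$ outside $G$. Then, for all $x,y\in X$, $v\in V$ and $\psi\in\Psi$,

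$$\psi(T_\alpha x)\to\psi(x),\qquad\|T_\alpha x-v\|\to\|x-v\|,\qquad T_\alpha x+T_\alpha y-T_\alpha(x+y)\to0. \tag{2.4}$$

The middle relation holds first for $v\in D_\infty$, and then for $v\in V$ by density.

Take an ultrafilter $\mathcal U$ containing the tails of the directed set, and define

$$\langle Ev^*,x\rangle:=\lim_{\mathcal U}\,\langle v^*,T_\alpha x\rangle .$$

By (2.4) with $v=0$, the limit exists and has modulus at most $\|v^*\|\|x\|$. It is linear in $v^*$ and, by (2.4), additive in $x$. A continuous additive functional is linear, so $E:V^*\to X^*$ is a bounded linear operator. Taking $x=v$ in (2.4) shows that $Ev^*$ extends $v^*$.

Finally, let $v^*\in\widehat\partial(\psi|_V)(v)$ and $\eta>0$. Choose $\rho>0$ such that

$$\psi(w)\ge\psi(v)+\langle v^*,w-v\rangle-\eta\|w-v\|\quad\text{for }w\in V,\ \|w-v\|<\rho .$$

If $x\in X$ and $\|x-v\|<\rho$, this eventually applies to $w=T_\alpha x$. The limit along $\mathcal U$ is $\psi(x)\ge\psi(v)+\langle Ev^*,x-v\rangle-\eta\|x-v\|$, which proves (2.3). □

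## 3 Optimality conditions in fractional multiobjective optimization

Let $X$ be an Asplund space. Let $\Omega\subset X$ be *locally closed*, meaning that each point of $\Omega$ has a closed neighborhood whose intersection with $\Omega$ is closed. Let $K:=\{1,\dots,m\}$, $I:=\{1,\dots,n\}$ and $J:=\{1,\dots,l\}$, where $I$ and $J$ may be empty. We study the problem

$$\min_{\mathbb R^m_+}\left\{f(x):=\Big(\frac{p_1(x)}{q_1(x)},\dots,\frac{p_m(x)}{q_m(x)}\Big)\ \Big|\ x\in C\right\}, \tag{P}$$

where

$$C:=\{x\in\Omega\mid g_i(x)\le0,\ i\in I,\quad h_j(x)=0,\ j\in J\}.$$

As in Chuong and Kim (2016), the functions $p_k,q_k,g_i,h_j$ are locally Lipschitz on $X$, each $q_k$ is positive on $\Omega$, and $p_k(\bar x)\le0$ for all $k\in K$ at the reference point $\bar x$. We do not assume that $\Omega$ is SNC.

**Definition 3.1** A point $\bar x\in C$ is a *weakly efficient solution* of (P) if no $x\in C$ satisfies $f_k(x)<f_k(\bar x)$ for all $k\in K$.

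**Definition 3.2** Let $\bar x\in C$ and $I(\bar x):=\{i\in I\mid g_i(\bar x)=0\}$. *Condition* (CQ) holds at $\bar x$ if the inclusion

$$0\in\sum_{i\in I(\bar x)}\beta_i\partial g_i(\bar x)+\sum_{j\in J}\gamma_j\big(\partial h_j(\bar x)\cup\partial(-h_j)(\bar x)\big)+N(\bar x;\Omega)$$

with $\beta_i,\gamma_j\ge0$ forces all these coefficients to vanish.

The following statement contains Theorem 3.3 of Chuong and Kim (2016).

**Theorem 3.3** *Under the assumptions above, let $\bar x$ be a weakly efficient solution of* (P). *Then there are $\lambda\in\mathbb R^m_+$, $\beta\in\mathbb R^n_+$ and $\gamma\in\mathbb R^l_+$, not all zero, such that $\beta_ig_i(\bar x)=0$ for $i\in I$ and*

$$
\begin{aligned}
0\in{}&\sum_{k\in K}\lambda_k\Big(\partial p_k(\bar x)-\frac{p_k(\bar x)}{q_k(\bar x)}\partial q_k(\bar x)\Big)+\sum_{i\in I}\beta_i\partial g_i(\bar x)\\
&+\sum_{j\in J}\gamma_j\big(\partial h_j(\bar x)\cup\partial(-h_j)(\bar x)\big)+N(\bar x;\Omega).
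\end{aligned}\tag{3.1}
$$

*If* (CQ) *holds at $\bar x$, then $\lambda\ne0$.*

*Proof* Put $r_k:=-p_k(\bar x)/q_k(\bar x)\ge0$, and list the data as $\varphi=(\varphi_1,\dots,\varphi_M):=(p,q,g,h)$, where $M:=2m+n+l$. For $\varepsilon>0$, define a $C^1$ function on $\mathbb R^M=\mathbb R^m\times\mathbb R^m\times\mathbb R^n\times\mathbb R^l$ by

$$\theta_\varepsilon(s,t,u,w):=\sum_{k\in K}(s_k+r_kt_k+\varepsilon)_+^2+\sum_{i\in I}(u_i)_+^2+\sum_{j\in J}w_j^2 .$$

Then

$$\theta_\varepsilon(\varphi(\bar x))=m\varepsilon^2,\qquad\theta_\varepsilon(\varphi(x))>0\quad\text{for all }x\in\Omega. \tag{3.2}$$

Indeed, a zero $x\in\Omega$ would lie in $C$ and satisfy $p_k(x)+r_kq_k(x)<0$, that is, $f_k(x)<f_k(\bar x)$, for every $k$.

Take $V$ and $E$ from Lemma 2.2 for the family $\{\delta_\Omega,\pm\varphi_1,\dots,\pm\varphi_M\}$. Since $E$ is linear, (2.3) holds for all real multiples of the $\varphi_a$. By Lemma 2.1(i), we may give $V$ an equivalent smooth norm $|\cdot|$. The associated $\ell^2$-norm on $V^{M+1}$ is smooth as well. Choose a closed ball $B\subset V$ centered at $\bar x$ such that $\Omega\cap B$ is closed and every $\varphi_a$ is $L$-Lipschitz on $B$ with respect to $|\cdot|$.

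*Step 1: the minimization.* For $z=(y_0,\dots,y_M)\in(\Omega\cap B)\times B^M$, set

$$F_\varepsilon(z):=\Big(\theta_\varepsilon\big(\varphi_1(y_1),\dots,\varphi_M(y_M)\big)+\sum_{a=1}^M|y_a-y_0|^2\Big)^{1/2},$$

and set $F_\varepsilon:=\infty$ elsewhere on $V^{M+1}$. This function is lower semicontinuous. By (3.2), it never vanishes and equals $\sqrt m\,\varepsilon$ at $(\bar x,\dots,\bar x)$. Lemma 2.1(ii) therefore gives $z=(y_0,\dots,y_M)$ and $\xi=(\xi_0,\dots,\xi_M)\in\widehat\partial F_\varepsilon(z)$, depending on $\varepsilon$, with

$$y_a\to\bar x,\qquad|\xi_a|\to0\qquad\text{as }\varepsilon\downarrow0 .$$

We take $\varepsilon$ so small that all the $y_a$ are interior points of $B$. Define

$$\mu:=\frac{\nabla\theta_\varepsilon(\varphi_1(y_1),\dots,\varphi_M(y_M))}{2F_\varepsilon(z)}\in\mathbb R^M,\qquad v_a^*:=\frac{(|\cdot|^2)'(y_a-y_0)}{2F_\varepsilon(z)}\in V^*.$$

The formulas for $\theta_\varepsilon$ and $F_\varepsilon$ show that $\mu=\big(\lambda,(r_k\lambda_k)_{k\in K},\beta,\sigma\big)$ with $\lambda\ge0$, $\beta\ge0$ and

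$$\sum_{k\in K}\lambda_k^2+\sum_{i\in I}\beta_i^2+\sum_{j\in J}\sigma_j^2+\sum_{a=1}^M|v_a^*|^2=1. \tag{3.3}$$

If $g_i(\bar x)<0$, then $\beta_i=0$ for small $\varepsilon$, by continuity of $g_i$.

The square root is differentiable at $F_\varepsilon(z)^2>0$, and the $\varphi_a$ are Lipschitz. Hence, for $z'$ in the domain of $F_\varepsilon$,

$$F_\varepsilon(z')-F_\varepsilon(z)=\sum_{a=1}^M\Big[\mu_a\big(\varphi_a(y_a')-\varphi_a(y_a)\big)+\big\langle v_a^*,(y_a'-y_a)-(y_0'-y_0)\big\rangle\Big]+o(|z'-z|).$$

Insert this into the inequality (2.1) for $\xi$, and vary one coordinate at a time. This gives

$$
\begin{aligned}
u_0^*&:=\xi_0+\sum_{a=1}^Mv_a^*\in\widehat\partial(\delta_\Omega|_V)(y_0),\\
u_a^*&:=\xi_a-v_a^*\in\widehat\partial(\mu_a\varphi_a|_V)(y_a),\qquad a=1,\dots,M.
\end{aligned}\tag{3.4}
$$

The $u_a^*$ are bounded by (3.3), and $\sum_{a=0}^Mu_a^*=\sum_{a=0}^M\xi_a\to0$.

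*Step 2: the limit.* By (3.3) and Lemma 2.1(iii), there is a sequence $\varepsilon\downarrow0$ along which

$$\mu\to\bar\mu=\big(\bar\lambda,(r_k\bar\lambda_k)_{k\in K},\bar\beta,\bar\sigma\big),\qquad Eu_a^*\xrightarrow{w^*}x_a^*\quad(a=0,\dots,M).$$

Then $\sum_{a=0}^Mx_a^*=0$. For $a\ge1$, (3.4) gives $|u_a^*|\le L|\mu_a|$, and so $|v_a^*|\le L|\mu_a|+|\xi_a|$. If $\bar\mu$ were zero, the left side of (3.3) would tend to zero. Thus $\bar\mu\neq0$.

By (2.3) and (3.4), $Eu_0^*\in\widehat N(y_0;\Omega)$, whence $x_0^*\in N(\bar x;\Omega)$. We claim that, for $a\geq1$,

$$x_a^*\in|\bar\mu_a|\,\partial(\pm\varphi_a)(\bar x),\quad\text{with the plus sign if }\bar\mu_a\ge0\text{ and the minus sign otherwise}. \tag{3.5}$$

If $\bar\mu_a\ne0$, then eventually $Eu_a^*/|\mu_a|\in\widehat\partial(\pm\varphi_a)(y_a)$, and (2.2) gives (3.5).

If $\bar\mu_a=0$, then $x_a^*=0$, and (3.5) only asks that $\partial\varphi_a(\bar x)\ne\emptyset$. This standard fact follows from the same tools. Lemma 2.1(ii), applied on $V$ to $\varepsilon(\varphi_a-\inf_B\varphi_a)+\delta_B$, gives points tending to $\bar x$ at which $\varphi_a|_V$ has Fréchet subgradients. These have norm at most $L$. By (2.3), Lemma 2.1(iii) and (2.2), their images under $E$ have a subsequential weak\* limit in $\partial\varphi_a(\bar x)$.

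Since $\bar\lambda_k$, $r_k\bar\lambda_k$ and $\bar\beta_i$ are nonnegative, the minus sign in (3.5) can occur only for the functions $h_j$. Consequently, $\sum_{a=0}^Mx_a^*=0$ is the inclusion (3.1), with multipliers $\bar\lambda$, $\bar\beta$ and $\gamma_j:=|\bar\sigma_j|$. They are not all zero, and $\bar\beta_ig_i(\bar x)=0$ for $i\in I$. If $\bar\lambda=0$, then (3.1) violates (CQ). □

Recall that $\Omega$ is SNC at $\bar x$ if every weak\* null sequence $x_\nu^*\in\widehat N(x_\nu;\Omega)$ with $\Omega\ni x_\nu\to\bar x$ tends to zero in norm. This property played no role above, because nontriviality was established for the finite-dimensional vector $\bar\mu$. The next example is covered by Theorem 3.3 but not by the original statement.

**Example 3.4** Let $X:=\ell^2$ with unit vectors $e_\nu$, let $\Omega$ be its nonnegative cone, and let $\bar x:=0$. Take $m:=2$, $I:=\emptyset$, $J:=\{1\}$ and

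$$p_1(x):=x_1-1,\quad p_2(x):=x_2-1,\quad q_1(x):=1+|x_2|,\quad q_2(x):=1+|x_1|,\quad h_1(x):=x_1-x_2 .$$

On $\Omega$ we have $f_k\ge-1=f_k(0)$, so $\bar x$ is weakly efficient. Here $N(0;\Omega)=\widehat N(0;\Omega)=-\Omega$. This cone contains the weakly null unit vectors $-e_\nu$, so $\Omega$ is not SNC at $0$. It contains neither $e_1-e_2$ nor $e_2-e_1$, so (CQ) holds. Condition (3.1) is satisfied with $\lambda=(1,1)$, $\gamma=0$ and the normal $-e_1-e_2$.

## References

Bao, T. Q., Gupta, P., & Mordukhovich, B. S. (2007). Necessary conditions in multiobjective optimization with equilibrium constraints. *Journal of Optimization Theory and Applications*, *135*, 179–203.

Borwein, J. M., & Preiss, D. (1987). A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the American Mathematical Society*, *303*, 517–527.

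Borwein, J. M., Treiman, J. S., & Zhu, Q. J. (1998). Necessary conditions for constrained optimization problems with semicontinuous and continuous data. *Transactions of the American Mathematical Society*, *350*, 2409–2429.

Borwein, J. M., & Zhu, Q. J. (2005). *Techniques of variational analysis*. New York: Springer.

Chuong, T. D., & Kim, D. S. (2016). A class of nonsmooth fractional multiobjective optimization problems. *Annals of Operations Research*, *244*, 367–383.

Clarke, F. H. (1976). A new approach to Lagrange multipliers. *Mathematics of Operations Research*, *1*, 165–174.

Cúth, M. (2011). Separable reduction theorems by the method of elementary submodels. arXiv:1101.1627.

Cúth, M., & Fabian, M. (2015). Separable reduction of Fréchet subdifferentiability in Asplund spaces. arXiv:1505.07604.

Deville, R., Godefroy, G., & Zizler, V. (1993). *Smoothness and renormings in Banach spaces*. Harlow: Longman.

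Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, *13*, 492–498.

Fabian, M. (1989). Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Universitatis Carolinae. Mathematica et Physica*, *30*(2), 51–56.

Hagler, J., & Johnson, W. B. (1977). On Banach spaces whose dual balls are not weak\* sequentially compact. *Israel Journal of Mathematics*, *28*, 325–330.

Heinrich, S., & Mankiewicz, P. (1982). Applications of ultrapowers to the uniform and Lipschitz classification of Banach spaces. *Studia Mathematica*, *73*, 225–251.

Mordukhovich, B. S. (1976). Maximum principle in the problem of time optimal response with nonsmooth constraints. *Journal of Applied Mathematics and Mechanics*, *40*, 960–969.

Mordukhovich, B. S. (2006a). *Variational analysis and generalized differentiation. I. Basic theory*. Berlin: Springer.

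Mordukhovich, B. S. (2006b). *Variational analysis and generalized differentiation. II. Applications*. Berlin: Springer.

Sims, B., & Yost, D. (1989). Linear Hahn–Banach extension operators. *Proceedings of the Edinburgh Mathematical Society*, *32*, 53–57.
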